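# A SHORT PROOF OF A CORRECTED APPROXIMATION THEOREM FOR CONTROL PROBLEMS WITH NONLINEAR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

We revisit Solonoukha's theorem on a penalty method for the optimal control of a variational inequality whose operator has semilimited variation. The theorem is false as printed, and we give counterexamples. We then prove a corrected version by a short direct argument. If the auxiliary control ranges over the whole dual of the state space, the data error is $o(\varepsilon)$ and some feasible pair has finite cost, then the penalized solutions converge weakly, along subsequences, to an optimal pair. For the original, smaller control space the same holds under an approximability condition, which cannot be omitted. The auxiliary controls converge in a weaker topology than the one originally claimed. The claimed topology is recovered for exact data when they are confined to a suitable bounded set.

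## 1. Introduction

A variational inequality can be written as an equation with an additional control $v$, together with the requirement that a gap function vanish (Auslender, 1976). Adding the gap to the cost with weight $1/\varepsilon$ gives a family of control problems for an equation. Solonoukha (1996) studied this construction for coercive operators of uniformly lower semilimited variation on a reflexive space $V_1$, compactly embedded in a space $V_2$. Theorem 1 of that paper asserts that the penalized solutions have a subsequence converging to an optimal pair, with $v$ converging weakly-$(*)$ in $V_2^*$. Its proof relies on local boundedness of the operator, a regularity result, coercivity and semicontinuity of the penalty, and the solvability theorem and property (M) from (Ivanenko and Melnik, 1988). We know of no later proof.

The closest related result is the convergence of gap penalties for finite-dimensional monotone problems on compact sets (Marcotte and Zhu, 1996; see also Kalmoun, 2026, Remark 4). A different regularization of control problems for monotone and pseudomonotone inequalities is given in (Liskovets, 1991). The optimal value of such problems is known to be unstable under perturbations (Lignola and Morgan, 2012).

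**The printed theorem cannot be proved at full strength, because it is false.** Section 5 shows three separate failures:

- a data error of order $\varepsilon$ can produce a non-optimal limit;
- the auxiliary controls can be unbounded in $V_2^*$;
- the restriction $v\in V_2^*$ can exclude the optimal pair, however accurate the data are.

Section 4 proves a corrected theorem for the same operators, sets and costs, with the original assumptions understood as in Section 2. The proof uses none of the auxiliary results listed above.

Both of its devices are classical. The first is to compare the problems for two values of the penalty parameter (Fiacco and McCormick, 1968), which makes a lower bound on the cost unnecessary. The second is the argument of Minty (1963), in the form used to show that monotone hemicontinuous operators are pseudomonotone (Brézis, 1968). We apply it once, directly to the auxiliary controls. This gives both their convergence and the limit inequality, without any a priori bound on them.

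## 2. Problem Formulation

All spaces are real. Let $V_1$ be a reflexive Banach space, densely and compactly embedded in a Banach space $V_2$, so that $V_2^*\subset V_1^*$. The norms of $V_1$ and $V_1^*$ are $\|\cdot\|$ and $\|\cdot\|_*$. Let $K\subset V_1$ be closed and convex, let $U$ be a sequentially weakly-$(*)$ compact subset of a dual space, and let $f\in V_1^*$. The problem is to find $(u,y)\in U\times K$ such that

$$\langle A(u,y)-f,\xi-y\rangle\ge0\quad\forall\xi\in K, \tag{1}$$

$$L(u,y)\to\inf. \tag{2}$$

We denote by $m$ the infimum of $L$ over the solutions of (1).

Write $(u_n,y_n)\rightharpoonup(u,y)$ if $u_n\to u$ weakly-$(*)$ in $U$ and $y_n\to y$ weakly in $V_1$. The cost $L:U\times V_1\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous along such sequences. It need not be bounded below. The operator $A:U\times V_1\to V_1^*$ satisfies the following conditions.

**i)** There are $\xi_0\in K$ and a function $\gamma$, with $\gamma(s)\to\infty$ as $s\to\infty$, such that for all $u$ and $y$

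$$\langle A(u,y),y-\xi_0\rangle\ge\gamma(\|y\|)\|y\|. \tag{3}$$

**ii)** For all $u,y,h$ we have $\langle A(u,y+th),h\rangle\to\langle A(u,y),h\rangle$ as $t\downarrow0$. If $(u_n,y_n)\rightharpoonup(u,y)$, then $A(u_n,y)\to A(u,y)$ weakly in $V_1^*$ and $\langle A(u_n,y),y_n-y\rangle\to0$.

**iii)** For $u\in U$ and $\|y\|,\|\xi\|\le R$,

$$\langle A(u,y)-A(u,\xi),y-\xi\rangle\ge-C\big(R,\|y-\xi\|_{V_2}\big), \tag{4}$$

where $C(R,\cdot)$ is continuous on $[0,\infty)$ and $C(R,t)/t\to0$ as $t\downarrow0$. In particular, $C(R,0)=0$.

These are the assumptions of (Solonoukha, 1996) in the form in which they are used there. We have made explicit the sequential compactness of $U$ and the topologies in which $A(\cdot,y)$ is continuous, both of which the passages to the limit in that paper require. Its lower bound $-\inf_v C_v$, with the sign used in its formula (5), implies (4) for any one member $C$ of the family $C_v$.

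## 3. Preliminaries

For $y\in K$ and $v\in V_1^*$, Solonoukha's penalty is

$$F(y,v)=\sup\big\{\langle v,y-\xi\rangle:\ \xi\in K,\ \|\xi-y\|\le1\big\}. \tag{5}$$

The original penalty also contains the indicator of $K$. We treat this as the constraint $y\in K$, and discuss the other convention in Remark 3.

For $y,\xi\in K$ and $v,w\in V_1^*$,

$$F(y,v)\ge0,\qquad F(y,v)\le F(y,w)+\|v-w\|_*,\qquad \langle v,y-\xi\rangle\le F(y,v)\big(1+\|y-\xi\|\big). \tag{6}$$

The first inequality follows by testing (5) with $y$. The second holds because all test points lie within distance $1$ of $y$. The third follows by testing with $y+(\xi-y)/(1+\|\xi-y\|)\in K$.

For $z=(u,y)\in U\times K$ put

$$G(z)=F\big(y,A(u,y)-f\big).$$

By (5) and (6), $z$ solves (1) exactly when $G(z)=0$.

## 4. Main Construction

Let $W\subset V_1^*$. For $0<\varepsilon\le1$ let $f_\varepsilon\in V_1^*$ satisfy $\delta_\varepsilon:=\|f-f_\varepsilon\|_*<\varepsilon$. The penalized problem is

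$$A(u,y)=f_\varepsilon+v,\qquad (u,y,v)\in U\times K\times W, \tag{7}$$

$$L_\varepsilon(u,y,v)=L(u,y)+\frac1\varepsilon F(y,v)\to\inf. \tag{8}$$

In this notation the printed theorem reads as follows.

**Statement S** (Solonoukha, 1996, Theorem 1). *Take $W=V_2^*$ and $f_\varepsilon\in V_2^*$. If $(u_\varepsilon,y_\varepsilon,v_\varepsilon)$ solves (7)–(8) for every $\varepsilon$, then along some sequence $\varepsilon_n\to0$ the pairs $(u_\varepsilon,y_\varepsilon)$ converge weakly to a solution of (1)–(2), and $v_\varepsilon$ converges weakly-$(*)$ in $V_2^*$.*

We assume only that **the set $f_\varepsilon+W$ does not depend on $\varepsilon$**. This covers the setting of Statement S, the case $W=V_1^*$, and the case $f_\varepsilon=f$ with arbitrary $W$. The admissible pairs of finite cost then form a fixed set

$$D=\{z\in U\times K:\ A(z)\in f_\varepsilon+W,\ L(z)<\infty\}.$$

Let $m_\varepsilon$ be the infimum in (8). An *$\varepsilon$-solution* is a triple satisfying (7) with $L_\varepsilon\le m_\varepsilon+\varepsilon$. Exact solutions are $\varepsilon$-solutions. Also, $\varepsilon$-solutions exist whenever $D\ne\emptyset$ and $L$ is bounded below.

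**Theorem 1.** *Under the above assumptions, let $(u_\varepsilon,y_\varepsilon,v_\varepsilon)$ be an $\varepsilon$-solution of (7)–(8) for each $\varepsilon\in(0,1]$.*

*a) Suppose that $\inf_D G=0$. Then every sequence of parameters tending to $0$ has a subsequence $\varepsilon_n$ such that*

$$(u_{\varepsilon_n},y_{\varepsilon_n})\rightharpoonup(\hat u,\hat y),\qquad v_{\varepsilon_n}\to\hat v:=A(\hat u,\hat y)-f\ \text{ weakly in }V_1^*,$$

*and $(\hat u,\hat y)$ solves (1).*

*b) Suppose, moreover, that*

$$\text{there are } z^k\in D \text{ with } G(z^k)\to0 \text{ and } \limsup_{k\to\infty} L(z^k)\le m. \tag{H}$$

*Then $L(\hat u,\hat y)\le m+\liminf_n\delta_{\varepsilon_n}/\varepsilon_n$. In particular, $(\hat u,\hat y)$ solves (1)–(2) if $\delta_\varepsilon=o(\varepsilon)$.*

*Proof.* Put $z_\varepsilon=(u_\varepsilon,y_\varepsilon)$ and $r_\varepsilon=F(y_\varepsilon,v_\varepsilon)\ge0$. Since $D\neq\emptyset$ and $\varepsilon$-solutions exist, each $m_\varepsilon$ is finite and $z_\varepsilon\in D$.

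*Step 1: the penalty tends to zero.* Comparing $z_\varepsilon$ with any $z\in D$ and using (6), we get

$$L(z_\varepsilon)+\frac{r_\varepsilon}{\varepsilon}\le L(z)+\frac{G(z)+\delta_\varepsilon}{\varepsilon}+\varepsilon. \tag{9}$$

The pair $z_\varepsilon$ is also admissible for the parameter $1$, and $\|f_\varepsilon-f_1\|_*<2$. Hence $m_1\le L(z_\varepsilon)+r_\varepsilon+2$. Eliminating $L(z_\varepsilon)$ gives

$$(1-\varepsilon)r_\varepsilon\le G(z)+\varepsilon\big(L(z)-m_1+4\big).$$

Let $\varepsilon\to0$ and then take the infimum over $z\in D$. This shows that $r_\varepsilon\to0$.

*Step 2: the states are bounded.* By (3), (7) and (6),

$$\gamma(\|y_\varepsilon\|)\|y_\varepsilon\|\le\langle f_\varepsilon+v_\varepsilon,y_\varepsilon-\xi_0\rangle\le\big(\|f\|_*+1+r_\varepsilon\big)\big(1+\|y_\varepsilon-\xi_0\|\big).$$

So $y_\varepsilon$ stays bounded as $\varepsilon\to0$. Pass to a subsequence, indexed by $n$, such that $(u_n,y_n)\rightharpoonup(\hat u,\hat y)\in U\times K$. Then $y_n\to\hat y$ strongly in $V_2$, and (6) gives

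$$\limsup_{n}\,\langle v_n,y_n-\xi\rangle\le0\quad\forall\xi\in K. \tag{10}$$

*Step 3: passage to the limit.* Fix $h\in V_1$ and $R>\|h\|+\sup_n\|y_n\|$. For $0\le t\le1$, inequality (4) at the points $y_n$ and $\hat y-th$ reads

$$\langle v_n,y_n-\hat y+th\rangle\ge\langle A(u_n,\hat y-th)-f_{\varepsilon_n},\,y_n-\hat y+th\rangle-C\big(R,\|y_n-\hat y+th\|_{V_2}\big).$$

The right-hand side converges, by (ii) applied to $(u_n,y_n-th)\rightharpoonup(\hat u,\hat y-th)$. Thus

$$\liminf_n\,\langle v_n,y_n-\hat y+th\rangle\ge t\langle A(\hat u,\hat y-th)-f,h\rangle-C\big(R,t\|h\|_{V_2}\big). \tag{11}$$

Taking $t=0$ in (11) and $\xi=\hat y$ in (10), we find that $\langle v_n,y_n-\hat y\rangle\to0$. Remove this term from (11), divide by $t>0$ and let $t\downarrow0$. This yields

$$\liminf_n\,\langle v_n,h\rangle\ge\langle\hat v,h\rangle .$$

The same holds for $-h$, so $v_n\to\hat v$ weakly in $V_1^*$. Now (10) gives

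$$\langle\hat v,\hat y-\xi\rangle=\lim_n\,\langle v_n,y_n-\xi\rangle\le0\quad\forall\xi\in K,$$

which is (1). This proves (a).

*Step 4: optimality.* For fixed $\varepsilon$, put $z=z^k$ in (9) and let $k\to\infty$. We obtain $L(z_\varepsilon)\le m+\delta_\varepsilon/\varepsilon+\varepsilon$. Lower semicontinuity of $L$ proves (b). ∎

**Corollary 1.** *In the setting of Theorem 1, let $m<\infty$ and $\delta_\varepsilon=o(\varepsilon)$. Then the convergences in part (a) hold, and $(\hat u,\hat y)$ solves (1)–(2), in each of the following cases:*

1. *$W=V_1^*$;*
2. *$W=V_2^*$, $f_\varepsilon\in V_2^*$, and $A(z^*)\in V_2^*$ for some optimal pair $z^*$;*
3. *$f_\varepsilon=f$, and $W$ is a bounded subset of $V_2^*$ containing $A(z^*)-f$ for some optimal pair $z^*$.*

*In case 3 we also have $v_{\varepsilon_n}\to\hat v$ weakly-$(*)$ in $V_2^*$, so the whole conclusion of Statement S holds.*

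*Proof.* Condition (H), which implies $\inf_DG=0$, holds in case 1 for a minimizing sequence of (1)–(2). In cases 2 and 3 it holds with $z^k=z^*$. A bounded sequence in $V_2^*$ that converges pointwise on the dense subspace $V_1$ converges weakly-$(*)$. ∎

**Remark 1.** The added conditions are close to necessary. Suppose that the conclusion of Statement S is true for a family of solutions of finite cost, and let $w$ be the limit of $v_n$. By compactness of the embedding, $\|v_n-w\|_*\to0$. Hence $\langle v_n,y_n-\hat y\rangle\to0$, and (11) gives $w=A(\hat u,\hat y)-f$ as in Step 3. By (6) and (1),

$$G(u_n,y_n)\le\delta_{\varepsilon_n}+\|v_n-w\|_*+\langle w,y_n-\hat y\rangle\to0.$$

So $\inf_DG=0$, and a set $W$ as in case 3 exists. If the costs $L(u_n,y_n)$ also converge to $m$, as they do for weakly continuous $L$, then (H) holds.

**Remark 2.** The original tolerance $\delta_\varepsilon<\varepsilon$ can be kept in two ways. Under (H), one may replace the weight $1/\varepsilon$ by $1/\sqrt\varepsilon$ and apply Theorem 1 with the parameter $\sqrt\varepsilon$.

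Alternatively, suppose that (1) with $f_\varepsilon$ in place of $f$ has solutions $z'_\varepsilon\in D$ with $\limsup_{\varepsilon\to0} L(z'_\varepsilon)\le m$. Then $G(z'_\varepsilon)\le\delta_\varepsilon$, so part (a) applies. The limit is optimal because $L(z_\varepsilon)\le L(z'_\varepsilon)+\varepsilon$.

**Remark 3.** In (Solonoukha, 1996, proof of Proposition 3), the indicator equals $1$ outside $K$, and the supremum in (5) is treated as nonnegative there too. The penalty is $+\infty$ if there is no test point. Theorem 1 holds for this penalty provided the supremum is replaced by its positive part. Indeed, Step 1 uses only the first two inequalities in (6), and $r_\varepsilon\to0$ then forces $y_\varepsilon\in K$ for small $\varepsilon$.

The positive part is needed. Take $V_1=\mathbb R$, $K=\{0\}$, $A(u,y)=y$, $f_\varepsilon=f=4$ and $L=0$. The unmodified penalty equals $(y-4)y+1$ for $0<|y|\le1$, and its minimum is attained at $y=1\notin K$.

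## 5. Examples

Each example below contradicts Statement S. In all of them $W=V_2^*$ and $K=V_1$. Thus $F(y,v)=\|v\|_*$, and the convention for the indicator is irrelevant. The operator is continuous, monotone, coercive and independent of $u$, so (i)–(iii) hold with $C=0$. The space $V_2$ also serves as the Hilbert pivot space of the original formulation. Exact minimizers exist for every $\varepsilon>0$.

**Example 1** (the tolerance $\delta_\varepsilon<\varepsilon$ is insufficient). Let $V_1=V_2=\mathbb R$, $U=\{0\}$ and $0<c<\theta<1$. Put

$$A(y)=\min(y,0)+\max(y-1,0),\qquad L(y)=c|y|,\qquad f=0,\qquad f_\varepsilon=\theta\varepsilon.$$

The solutions of (1) fill $[0,1]$. The only optimal one is $0$, and (H) holds. The function

$$L_\varepsilon=c|y|+\varepsilon^{-1}|A(y)-\theta\varepsilon|$$

is continuous and coercive, and it is at least $\theta$ for $y\le1$. For small $\varepsilon$, its minimum on $[1,\infty)$ is $c(1+\theta\varepsilon)<\theta$, attained only at $1+\theta\varepsilon$. Hence $y_\varepsilon\to1$, which is not optimal.

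The excess cost $c$ can be arbitrarily close to $\theta=\delta_\varepsilon/\varepsilon$. So the error term in Theorem 1(b) is sharp.

In the next two examples,

$$V_2=V_2^*=\ell^2,\qquad V_1=\Big\{y:\ \|y\|^2=\sum_{k\ge1}k^2y_k^2<\infty\Big\},\qquad Ay=(k^2y_k)_{k\ge1}.$$

Thus $A$ is an isometry of $V_1$ onto $V_1^*$. The coordinate vectors are denoted by $e_k$.

**Example 2** (no convergence in $V_2^*$). Let $U=\{0\}$, $f_\varepsilon=f=0$ and $p_k=k^{-3/2}e_k$. Put $L(p_k)=-k^{-1/4}$, and $L=0$ elsewhere. Each sublevel set of $L$ is finite or the whole space, so $L$ is weakly lower semicontinuous.

We have $L_\varepsilon=L(y)+\|y\|/\varepsilon$, which is nonnegative away from the points $p_k$. At $p_k$ it equals

$$\varepsilon^{-1}k^{-1/2}-k^{-1/4}.$$

These values tend to $0$ as $k\to\infty$ and are negative exactly when $k>\varepsilon^{-4}$. So the minimum is attained, and only at points $p_k$ with $k>\varepsilon^{-4}$. Therefore

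$$\|v_\varepsilon\|_{V_2^*}=\|Ap_k\|_{\ell^2}=k^{1/2}>\varepsilon^{-2}.$$

No sequence $v_{\varepsilon_n}$ with $\varepsilon_n\to0$ converges weakly-$(*)$ in $V_2^*$, although the data are exact and (H) holds.

**Example 3** (condition (H) cannot be omitted). Let $U=[0,1]$, $f=(1,1,\dots)\in V_1^*\setminus\ell^2$ and $y^*=A^{-1}f$. Put $L(1,y^*)=0$, and $L(u,y)=1+u$ at all other points. This cost is weakly lower semicontinuous, and $m=0$.

Choose any $f_\varepsilon\in\ell^2$ with $\delta_\varepsilon<\varepsilon$, as close to $f$ as desired. Equation (7) forces $Ay\in\ell^2$, so $y\ne y^*$. The unique minimizer is therefore $(0,A^{-1}f_\varepsilon,0)$. The limit pair $(0,y^*)$ has cost $1$ and is not optimal.

If instead $L=0$ on $U\times\{0,y^*\}$ and $L=+\infty$ elsewhere, then $y_\varepsilon=0$, and the limit does not even solve (1). So the hypothesis of Theorem 1(a) cannot be omitted either.

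**Remark 4.** The examples locate the gaps in the original argument. It bounds $v_\varepsilon$ through coercivity of the penalty on $V_2^*$ (Proposition 3 there), which fails in Example 2. It also treats solutions of the unperturbed inequality as competitors with zero penalty in (7)–(8), which fails in Examples 1 and 3. Finally, the regularity required in case 2 of Corollary 1 is asserted in Proposition 2 there whenever $f\in V_2^*$. It is not automatic: take $K=\{y^*\}$, with $y^*$ as above, and right-hand side $0$.

## 6. Conclusions

The printed approximation theorem does not hold in general. When the admissible pairs of finite cost have arbitrarily small gap, the penalized solutions do converge weakly, along subsequences, to solutions of the variational inequality. The limits are optimal under (H) with data error $o(\varepsilon)$, and (H) is automatic when $W=V_1^*$ and $m<\infty$. The proof needs only the three inequalities (6), a comparison of two penalty parameters and one application of Minty's argument.
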